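# Posterior contraction and minimax rates at every noise level in the Shape Invariant Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Shape Invariant Model one observes $n$ copies of an unknown shape $f^0$, each translated according to an unknown law $g^0$ and corrupted by white noise of level $\sigma$. We study the recovery of the law of one curve in Hellinger distance, with bounds that are uniform in $n$ and $\sigma$.

When $f^0$ has smoothness $s$ and $g^0$ is a positive density of smoothness $\nu$, the minimax rate has five regimes. We determine it up to constants in four of them, and up to a factor $\sqrt{\log n}$ in the fifth. At fixed noise it equals $n^{-r/(2r+1)}$ with $r=s+\min(s,\nu)+1/2$, which is faster than the rate for curves that are not shifted at all. For arbitrary $g^0$ we also find the minimax exponent at every noise level. A single prior, depending on no parameter of the problem, attains all the upper bounds.

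## 1. Introduction

The Shape Invariant Model (SIM) describes noisy curves that share a common pattern up to a random translation. It is the simplest model of geometric variability, and it arises in curve registration, in the analysis of biomedical signals, and as a simplified version of cryo-electron microscopy.

Most of the literature aims at the pattern itself. Minimax rates are obtained in [BG10] when the law of the shifts is known, and [BGe13] studies Fréchet means when each curve is observed more and more precisely. Under the name of multi-reference alignment, [BNR20] and [DFZ24] treat finite-dimensional signals with uniform shifts, while [ABL+19] shows that non-uniform shifts can make recovery easier.

The closest work is that of Bontemps and Gadat [BoG12, BoG14], who consider the law $\mathbb P_{f^0,g^0}$ of one curve when both $f^0$ and $g^0$ are unknown. For $\sigma=1$ and $s\ge1$, they prove posterior contraction in Hellinger distance at the rate $n^{-s/(2s+2)}\log n$, adaptively for $s\le 3$. For a density $g^0$ of known smoothness $\nu$, their exponent is $\frac{\nu}{2\nu+1}\wedge\frac{s}{2s+2}\wedge\frac38$. They leave open the minimax rate, as well as the case of a noise level depending on $n$. For curves without shifts, adaptation with no logarithmic loss is obtained in [GZ16], and uniformly in the noise level in [YK16].

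We address both questions, and find two phenomena. First, smoothness of $g^0$ *adds* to that of $f^0$ in the rate, instead of limiting it. Second, as the noise decreases and the curves become easier to align, this gain is lost through a sequence of phase transitions. Both the upper and the lower bounds come from one object: the Fourier coefficients of the conditional law of the shift given the curve.

Several tools are borrowed. Priors based on description lengths, and the square-root summability argument, go back to [BC91] and [W04]. Coding a thinning set of coefficients per dyadic level is an idea of [BM00]. Divergences between Gaussian mixtures are expanded in moments as in [BNR20]. Our discretisation of arbitrary shift laws combines moment matching [GvdV01] with stratified random quadrature [H69].

Section 2 presents the model, the prior and the results. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 lists what remains open. Technical proofs are gathered in the Appendix.

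## 2. Model, notations and main results

### 2.1. Statistical settings

**Shape Invariant Model.** On $\mathbb T=\mathbb R/\mathbb Z$ we observe
$$dY_i(x)=f^0(x-\tau_i)\,dx+\sigma\,dW_i(x),\qquad i=1,\dots,n .$$
The shifts $\tau_i$ have law $g^0$, the $W_i$ are standard complex Brownian motions, and all are independent. The level $\sigma$ is known, since it can be read from the quadratic variation of one path.

**Functional setting.** Put $e_j(t)=e^{-2\pi \mathrm{i}jt}$ and $\hat\varphi_j=\int e_j\,d\varphi$, identifying a function with the measure of which it is the density. Let $\mathfrak M$ be the set of probability measures on $\mathbb T$, and $U$ the uniform law. For $s>0$, $\nu>1/2$, $R>0$ and $A>1$, define
$$\mathcal H_s(R)=\Big\{f:\sum_j(1+|j|^{2s})|\hat f_j|^2\le R^2\Big\},$$
$$\mathfrak M_\nu(A)=\Big\{g\in\mathfrak M:\ \sum_l|l|^{2\nu}|\hat g_l|^2\le A^2,\ \ g\ge 1/A\Big\}.$$
The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $s,\nu,R,A$. They never depend on $n$ or $\sigma$.

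**Risk.** We write $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $\chi^2(p,q)=\int(p-q)^2/q$. For $\mathcal G\subset\mathfrak M$, the minimax risk is
$$\mathcal R(\mathcal G)=\inf_{\hat{\mathbb P}}\ \sup_{f\in\mathcal H_s(R),\,g\in\mathcal G}\mathbb E\,d_H^2(\hat{\mathbb P},\mathbb P_{f,g}).$$

### 2.2. Notations on mixture models

Set
$$L=R/\sigma,\qquad N=\max(1,L,L^{1/s}).$$
The sequence $\theta=\hat f/\sigma$ belongs to $\Theta(L)=\{\theta:\sum_j(1+|j|^{2s})|\theta_j|^2\le L^2\}$. After division by $\sigma$, the Fourier coefficients of one curve are
$$y=\theta\bullet\tau+\xi,\qquad(\theta\bullet t)_j=\theta_je_j(t),$$
where the $\xi_j$ are independent $\mathcal N_{\mathbb C}(0,1)$ variables.

Let $\gamma$ be the law of $\xi$. The law of $\mu+\xi$ has $\gamma$-density $p_\mu(y)=\exp(2\Re\langle y,\mu\rangle-\|\mu\|^2)$. For a complex measure $\varphi$ on $\mathbb T$, put $p_{\theta,\varphi}=\int p_{\theta\bullet t}\,d\varphi(t)$, so that $\mathbb P_{f,g}$ has density $p_{\theta,g}$. We have
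$$\int p_\mu p_{\mu'}\,d\gamma=e^{2\Re\langle\mu,\mu'\rangle},\qquad\int \frac{p_\mu^2}{p_{\mu'}}\,d\gamma=e^{2\|\mu-\mu'\|^2}.\tag{2.1}$$
If the mixing laws of two Gaussian mixtures $p,q$ can be coupled at distance at most $\delta$, joint convexity gives
$$1+\chi^2(p,q)\le e^{2\delta^2}.\tag{2.2}$$
Finally, for $\theta\in\Theta(L)$,
$$\|\theta\bullet t-\theta\bullet t'\|\le2\pi L|t-t'|^{s\wedge1}\le 2\pi (N|t-t'|)^{s\wedge1}.\tag{2.3}$$

### 2.3. The prior

**Prior on $f$.** Let $\Gamma_0=\{0\}$ and $\Gamma_i=\{j:2^{i-1}\le|j|<2^i\}$, so that $|\Gamma_i|=2^i$. A *description* consists of:

- subsets $S_i\subset\Gamma_i$, finitely many of them nonempty;
- an integer $u_i\ge0$ for each nonempty $S_i$;
- an integer $d_j\ge1$ and a number $z_j\in\mathbb Z+\mathrm i\mathbb Z$ for each $j\in S_i$.

It describes the sequence equal to $2^{-u_i}z_j/d_j$ at $j\in S_i$, and to zero elsewhere. Its length is
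$$\sum_{i:S_i\neq\emptyset}\Big[i+u_i+\log\binom{2^i}{|S_i|}+3\sum_{j\in S_i}\big(1+\log d_j+\log(1+|z_j|)\big)\Big].$$
Let $\mathcal L(a)$ be the smallest length of a description of the sequence $a$. Since $e^{-3}\sum_{d,z}d^{-3}(1+|z|)^{-3}<1/2$, we have
$$\sum_ae^{-\mathcal L(a)}\le\prod_{i\ge0}(1+2e^{-i})<\infty .$$
We set $\Pi_1(f)\propto e^{-2\mathcal L(\hat f)}$.

**Prior on $g$.** A nonnegative function $g=1+2\Re\sum_{l>0}a_le_{-l}$, with $a$ supported on $l>0$, receives the length $\mathcal L(a)$. A law with $m$ atoms, whose locations and masses are multiples of $1/q$ for an integer $q\ge2$, receives the length $4m\log q$, with $q$ minimal. For given $(m,q)$ there are at most $q^{2m}$ such laws. Hence $\sum_ge^{-\mathcal L(g)}<\infty$, and we set $\Pi_2(g)\propto e^{-2\mathcal L(g)}$.

The prior is $\Pi=\Pi_1\otimes\Pi_2$. It depends on none of $n,\sigma,s,\nu,R,A$, and
$$\Sigma:=\sum_{f,g}\sqrt{\Pi(f,g)}<\infty .$$

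### 2.4. Main results

We assume $\sigma\le R\sqrt n$, that is, $nL^2\ge1$. For larger $\sigma$, the whole model lies within distance $n^{-1/2}$ of pure noise.

#### 2.4.1. Smooth shift distributions

Define
$$K_1=(nL^2)^{\frac1{2s+1}},\quad K_2=n^{\frac1{2\nu+1}},\quad K_3=(nL^2N)^{\frac1{2s+2\nu+2}},\quad K_4=(nL^4N)^{\frac1{4s+2}},$$
and
$$D_a=\min\big\{K_1+K_2,\ \ L\Lambda^a+K_3+K_4\big\},\qquad\Lambda=\log\Big(e+\frac{K_1+K_2}{L}\Big).$$

**Theorem 2.1.** *There is a constant $M_0$ such that the following holds for all $n\ge1$ and $0<\sigma\le R\sqrt n$.*

*i) For all $f^0\in\mathcal H_s(R)$, $g^0\in\mathfrak M_\nu(A)$ and $M\ge M_0$,*
$$\mathbb E\,\Pi\Big(d_H(\mathbb P_{f,g},\mathbb P_{f^0,g^0})\ge M\sqrt{D_{3/2}/n}\ \Big|\ Y_1,\dots,Y_n\Big)\le e^{-M^2D_{3/2}/20}.$$

*ii) The minimax risk satisfies*
$$1\wedge\frac{D_{1/2}}n\ \lesssim\ \mathcal R(\mathfrak M_\nu(A))\ \lesssim\ 1\wedge\frac{D_{3/2}}n .$$

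The two bounds have the same order as soon as $K_1+K_2\lesssim L$ or $L\Lambda^{3/2}\lesssim K_3+K_4$. This covers all bounded $L$. It also covers every noise level when $s\le1$: for $L\ge1$ we then have $K_4=\sqrt{K_1N}$, while $K_3$ is a weighted geometric mean of $K_2$ and $N\ge L$. In the remaining case the bounds differ by a factor at most $\Lambda\lesssim\log(en)$.

**Corollary 2.2.** *For fixed $\sigma$, the minimax Hellinger rate over $\mathcal H_s(R)\times\mathfrak M_\nu(A)$ is*
$$n^{-r/(2r+1)},\qquad r=s+\min(s,\nu)+\tfrac12,$$
*and the posterior contracts at this rate, with no logarithmic factor.*

For $s=\nu=1$ this is $n^{-5/12}$. The rate of [BoG12] is $n^{-1/4}$ up to logarithms, and the minimax rate without shifts is $n^{-1/3}$.

The five terms have a simple reading. One curve can be aligned with accuracy $1/N$ at best. The terms $K_1$ and $K_2$ are the costs of learning $f^0$ and $g^0$ from aligned curves. For $s\geq 1$, the term $L$ counts the frequencies that alignment resolves. Higher frequencies of $f^0$ are visible only through their interaction with those of $g^0$, which gives $K_3$, or with each other, which gives $K_4$.

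For instance, take $s=3$, $\nu=1$ and $\sigma=n^{-\beta}$. The risk is $n^{d-1+o(1)}$, with $d$ as follows.

| $\beta$ | $(-\frac12,0]$ | $[0,\frac17]$ | $[\frac17,\frac13]$ | $[\frac13,\frac23]$ | $[\frac23,3]$ |
|---|---|---|---|---|---|
| leading term | $K_3$ | $K_3$ | $L$ | $K_2$ | $K_1$ |
| $d$ | $\frac{1+2\beta}{10}$ | $\frac{1+3\beta}{10}$ | $\beta$ | $\frac13$ | $\frac{1+2\beta}7$ |

The term $K_4$ leads at fixed noise when $\nu>s$.

#### 2.4.2. Arbitrary shift distributions

**Theorem 2.3.** *Let $\bar D=K_1+N\log^{4s+2}(en)$. For all $n\ge1$ and $0<\sigma\le R\sqrt n$, statement i) of Theorem 2.1 holds for every $g^0\in\mathfrak M$, with $\bar D$ in place of $D_{3/2}$. Moreover,*
$$1\wedge\frac{K_1+N}n\ \lesssim\ \mathcal R(\mathfrak M)\ \lesssim\ 1\wedge\frac{\bar D}n .$$

For $s>1$ and $\sigma=n^{-\beta}$, there is a transition at $\beta=1/(2s-1)$. Below it the risk has exact order $K_1/n$, and the unknown shifts cost nothing. Above it they dominate, and consistency becomes impossible at $\beta=1$.

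The case $\sigma=1$ improves the rates of both contraction theorems for the law in [BoG12]. In particular, it covers densities that are not bounded below, which Theorem 2.1 excludes.

## 3. Proof of the upper bounds

We first reduce contraction to finding one good approximation of short length. We then bound divergences by weighted quadratic forms in the Fourier coefficients, and code those coefficients according to the weights.

### 3.1. A contraction criterion

**Lemma 3.1.** *Let $p_0$ be the true density, and let $p_1,p_2,p_3$ be positive densities with $1+\chi^2(p_{i-1},p_i)\le e^{x/n}$ for $i=1,2,3$. Assume that $p_3$ has prior mass at least $e^{-x}$. Then, for all $t>0$,*
$$\mathbb E\,\Pi\big(n\,d_H^2(p,p_0)\ge t\mid Y_1,\dots,Y_n\big)\le(1+\Sigma)\,e^{x-t/14}.$$

*Proof.* We have
$$p_0^{8/7}p_3^{-1/7}=(p_0^2/p_1)^{4/7}(p_1^2/p_2)^{2/7}(p_2^2/p_3)^{1/7}.$$
By Hölder's inequality its integral is at most $e^{x/n}$. By Markov's inequality, $\prod_i(p_3/p_0)(Y_i)\ge e^{-t/2}$ outside an event of probability at most $e^{x-t/14}$.

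For an atom of the prior with density $p$, let $w(p)=\Pi(p)\prod_i(p/p_0)(Y_i)$, and let $Z$ be the sum of these weights. Outside the above event, $Z\ge e^{-x-t/2}$. The posterior mass of the atom is $w(p)/Z\le\sqrt{w(p)/Z}$, and
$$\mathbb E\sqrt{w(p)}\le\sqrt{\Pi(p)}\,e^{-nd_H^2(p,p_0)/2}.$$
The atoms with $nd_H^2\ge t$ therefore contribute at most $\Sigma e^{x/2-t/4}$. ∎

To prove i) with a given $D\ge1$, it thus suffices to verify the hypotheses with $x\lesssim D$. Integrating i) over $M$ then bounds the expected posterior mean of $d_H^2$ by $CD/n$. By convexity of $d_H^2$, the posterior predictive law has risk at most $CD/n$. This gives the upper bounds on $\mathcal R$.

### 3.2. What a curve reveals about its shift

For $y=\theta\bullet\tau+\xi$ with $\tau\sim g$, define
$$I_l(\theta,g)=\mathbb E\big|\mathbb E[e_l(\tau)\mid y]\big|^2=\int\frac{|p_{\theta,e_lg}|^2}{p_{\theta,g}}\,d\gamma,\qquad J_l(\theta)=I_l(\theta,U).$$
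These sequences are even in $l$ and take values in $[0,1]$. Below, $*$ denotes convolution on $\mathbb Z$.

**Lemma 3.2.** *For $\varphi\in L^2(\mathbb T)$,*
$$\int\frac{|p_{\theta,\varphi}|^2}{p_{\theta,U}}\,d\gamma=\sum_lJ_l(\theta)|\hat\varphi_l|^2.\tag{3.1}$$
*Consequently, if $g,g'$ are square integrable densities and $g'\ge1/A$, then*
$$\chi^2(p_{\theta,g},p_{\theta,g'})\le A\sum_lJ_l(\theta)|\hat g_l-\hat g'_l|^2,\qquad I(\theta,g')\le A\,|\hat g'|^2*J(\theta).\tag{3.2}$$

*Proof.* By the Cauchy–Schwarz inequality, $\varphi\mapsto p_{\theta,\varphi}$ is a contraction from $L^2(\mathbb T)$ to $L^2(p_{\theta,U}^{-1}\gamma)$. The map $y\mapsto y\bullet t$ preserves $\gamma$ and $p_{\theta,U}$, and multiplies $p_{\theta,e_l}$ by $e_l(t)$. So the $p_{\theta,e_l}$ are orthogonal, with squared norms $J_l$. This proves (3.1). For (3.2), use $p_{\theta,g'}\ge p_{\theta,U}/A$ and take $\varphi=g-g'$, then $\varphi=e_lg'$. ∎

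To perturb the shape, split $\theta\in\Theta(L)$ as $\theta=\vartheta+h$, where $\vartheta$ contains the frequencies $|j|\le L^{1/s}$. Then $\|h\|\le1$. Put
$$\omega(h)_j=|h_j|^2+|h_{-j}|^2,\qquad\kappa=\sum_{r\ge0}\frac{6^r}{r!}\,\omega(h)^{*r},\qquad\mathcal I(\theta,g)=\kappa*I(\vartheta,g).$$

**Lemma 3.3.** *For every $g\in\mathfrak M$, we have $I(\theta,g)\le e^3\,\mathcal I(\theta,g)$. If $|h'_j|\le|h_j|$ for all $j$, then*
$$\chi^2(p_{\vartheta+h,g},\,p_{\vartheta+h',g})\le6e^3\sum_j\mathcal I_j(\theta,g)\,|h_j-h'_j|^2 .$$

The next estimate is the key to Theorem 2.1. It shows that these weights are small on average at high frequencies, with only polynomial dependence on $L$.

**Proposition 3.4.** *Let $\theta\in\Theta(L)$ and $g\in\mathfrak M_\nu(A)$. Then $\sum_j\mathcal I_j(\theta,g)\lesssim N$ and, for all $k>0$,*
$$\sum_{|j|\ge k}\mathcal I_j(\theta,g)\lesssim Le^{-ck^2/L^2}+NL^2k^{-2s}+Nk^{-2\nu}.$$
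*The last term can be omitted when $g=U$.*

### 3.3. Coding estimates

Fix $b<1/2$ such that $b\,(2+2\min(s,\nu))>1$. For a nonincreasing function $\Phi\ge 0$, put
$$[\Phi]=\int_0^\infty\log\big(1+\Phi(x)^b\big)\,dx .$$
This functional is subadditive. By a change of variable,
$$\big[x\mapsto (K/x)^p\big]=C_pK\qquad\text{for }p\ge2+2\min(s,\nu),\tag{3.3}$$
with $C_p<\infty$.

**Lemma 3.5.** *Let $\alpha>0$ and $\sum_j(1+|j|^{2\alpha})|a_j|^2\le B$. Let $W_j\ge0$ satisfy $\sum_{|j|\ge k}W_j\le k^{2\alpha+2}\Phi(k)$ for all $k\ge1$. Then there is a sequence $a'$ such that*
$$\mathcal L(a')+\sum_jW_j|a_j-a'_j|^2\le C\big(\log(2+W_0)+[\Phi]\big)$$
*and, for every $j$,*
$$|a'_j|\le|a_j|,\qquad|a_j-a'_j|\le|a_j|,\qquad W_j|a_j-a'_j|^2\le C(1+|j|).$$
*The constant $C$ depends only on $\alpha,B,b$.*

**Lemma 3.6.** *Let $\theta\in\Theta(L)$, let $g$ have finite support, and let $k$ be a positive multiple of $\lceil N\rceil$. There is a law $g'$, carried by at most $Ck\log(en)$ points of the support of $g$, such that*
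$$\chi^2(p_{\theta,g},p_{\theta,g'})\lesssim NL^2k^{-2s-1}+n^{-2}.$$

### 3.4. Checking the conditions of Lemma 3.1

*Proof of Theorem 2.1 i).* Write $\theta=\hat f^0/\sigma$ and $g=g^0$. We give one construction for each term of the minimum defining $D_{3/2}$. They differ only in two sets of weights, $V$ for the shift law and $W$ for the shape.

**Common scheme.** Let $a_l=\hat g_l\mathbf 1_{l>0}$. Since $\nu>1/2$, there is a constant $l_0$ with $\sum_{l>l_0}|a_l|\le1/(8A)$. Apply Lemma 3.5 to $a$, with $\alpha=\nu$ and weights $(V_l+w_0\mathbf 1_{l\le l_0})\mathbf 1_{l>0}$. If the constant $w_0$ is large enough, the pointwise bounds of the lemma give $\sum_l|a_l-a'_l|\le1/(4A)$. Hence
$$g'=1+2\Re\sum_{l>0}a'_le_{-l}\in\mathfrak M_\nu(2A).$$
The term in $w_0$ adds $Cx^{-2\nu-2}$ to $\Phi(x)$, and so only a constant to $[\Phi]$.

Next apply Lemma 3.5 to $\hat f^0$, with $\alpha=s$ and weights $W$. This yields $f'$, and we put $\theta'=\hat f'/\sigma=\vartheta'+h'$. In both constructions $W_0\lesssim nL^2$, so that $\log(2+W_0)\lesssim K_1\wedge K_3$. We use Lemma 3.1 with
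$$p_0=p_{\theta,g},\qquad p_1=p_{\theta,g'},\qquad p_2=p_{\vartheta+h',g'},\qquad p_3=p_{\theta',g'}.$$

**First construction.** Take $V_l=n\mathbf 1_{l\le K_2}$ and $W_j=nL^2\mathbf 1_{|j|\le K_1}$. We may use $\Phi(x)=2(K_2/x)^{2\nu+2}$ and $\Phi(x)=2(K_1/x)^{2s+2}$ respectively. On the frequencies with zero weight, the error is at most the corresponding tail of $g$ or $\theta$. By (3.3),
$$\mathcal L(g')+n\|g-g'\|^2\lesssim K_2,\qquad\mathcal L(\hat f')+n\|\theta-\theta'\|^2\lesssim K_1.\tag{3.4}$$
By (3.2) and (2.2), Lemma 3.1 applies with $x\lesssim K_1+K_2$.

**Second construction.** Take
$$V_l=nJ_l(\theta),\qquad W_j=nL^2\big(\mathbf 1_{|j|\le L^{1/s}}+\mathcal I_j(\theta,g')\big).$$
For $k\ge1$, the sum of the indicator over $|j|\ge k$ is at most $2NL^2k^{-2s}$. By Lemma 3.3 and Proposition 3.4, we may use, up to constant factors,
$$\Phi_V(x)=\Big(\frac{K_2}x\Big)^{2\nu+1}\frac Lx\,e^{-cx^2/L^2}+\Big(\frac{K_3}x\Big)^{2s+2\nu+2},$$
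$$\Phi_W(x)=\Big(\frac{K_1}x\Big)^{2s+1}\frac Lx\,e^{-cx^2/L^2}+\Big(\frac{K_4}x\Big)^{4s+2}+\Big(\frac{K_3}x\Big)^{2s+2\nu+2}.$$
Since $K_1,K_2\le Le^\Lambda$, the first term of each function contributes at most
$$L\int_0^\infty\log\Big(1+e^{C\Lambda}(1+1/z)^Ce^{-cz^2}\Big)dz\lesssim L\Lambda^{3/2},$$
as one sees by splitting the integral at a large multiple of $\sqrt\Lambda$. By (3.3), the other terms contribute $O(K_3+K_4)$.

The three divergences are bounded by (3.2), Lemma 3.3 and (2.2), in that order. The resulting quadratic forms are at most $C/n$ times the weighted errors. So Lemma 3.1 applies with $x\lesssim L\Lambda^{3/2}+K_3+K_4$. ∎

*Proof of the contraction in Theorem 2.3.* Since $d_H^2\le2$, we may assume $\bar D\le n$, and hence $N\le n$. Take $f'$ and $\theta'$ as in (3.4), and let $q=\lceil(Cn)^C\rceil$ with $C$ large.

Let $g_1$ be the image of $g^0$ under rounding to the grid $q^{-1}\mathbb Z$. By (2.2) and (2.3),
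$$1+\chi^2(p_{\theta,g^0},p_{\theta',g_1})\le e^{CK_1/n}.$$

Apply Lemma 3.6 to $(\theta',g_1)$ with $k\asymp\bar D/\log^2(en)$, which is possible because this quantity is at least $N$. We obtain a law $g_2$ with $m\lesssim\bar D/\log(en)$ atoms and
$$n\chi^2(p_{\theta',g_1},p_{\theta',g_2})\lesssim(K_1/\bar D)^{2s+1}N\log^{4s+2}(en)+1\lesssim\bar D .$$

Round each mass of $g_2$, except a largest one, up to a multiple of $1/q$, and subtract the excess from that largest mass. The resulting law $g_3$ satisfies $g_3\ge(1-m^2/q)g_2$. Hence
$$1+\chi^2(p_{\theta',g_2},p_{\theta',g_3})\le (1-m^2/q)^{-1}\le e^{1/n}.$$
Finally $\mathcal L(g_3)\le4m\log q\lesssim\bar D$, and Lemma 3.1 concludes. ∎

## 4. Lower bounds from a frequentist point of view

### 4.1. Preliminary results

We use Fano's method in the following standard form (see [T09, Chapter 2]). Let $\rho$ denote the Hamming distance.

**Lemma 4.1.** *Let $m\ge1$. Suppose that for every $\lambda\in(0,c]$ the model contains laws $(P_v)_{v\in\{\pm1\}^m}$ such that, for some law $P_*$,*
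$$d_{KL}(P_v,P_*)\lesssim\lambda^2m/n,\qquad d_H^2(P_v,P_{v'})\gtrsim\lambda^2\rho(v,v')/n .$$
*Then $n\mathcal R\gtrsim m$.*

*Proof.* There are at least $e^{m/8}$ vertices at mutual distance at least $m/4$. For $m\ge16$ and small $\lambda$, Fano's inequality bounds the error probability of any test between them below by $1-(C\lambda^2m+\log2)/(m/8)\ge1/2$. For $m<16$, use two opposite vertices. By Pinsker's inequality, their product laws are at total variation distance $O(\lambda)$. ∎

The coefficients $I_j$ also tell us how to perturb the shape.

**Proposition 4.2.** *Let $\theta^*\in\Theta(L/2)$ and $g\in\mathcal G$, and write $I_j=I_j(\theta^*,g)$. Let $\mathcal T$ be a set of $m\ge1$ frequencies with $|j|\lesssim m$, on which $\theta^*_j=0$ and $I_j\ge\iota>0$. Assume that*

*(a) $m^{2s+1}\lesssim nL^2\iota$;*

*(b) $m\lesssim n\iota$;*

*(c) $\iota\gtrsim1$ or $\sum_{l\in\mathbb Z}I_l\lesssim n\iota^2$.*

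*Then $n\mathcal R(\mathcal G)\gtrsim m$.*

*Proof.* Let $P_v$ have density $p_{\theta^*+h,g}$, where $h_j=\lambda v_j(nI_j)^{-1/2}\mathbf 1_{j\in\mathcal T}$, and let $P_*$ correspond to $h=0$. For small $\lambda$, (a) gives $\theta^*+h\in\Theta(L)$ and (b) gives $\|h\|\le1$.

Let $x$ denote the coordinates of $y$ in the support of $\theta^*$. The law of $(\tau,x)$ does not depend on $v$. Put $\psi_j=\mathbb E[e_j(\tau)\mid x]$, so that $\mathbb E|\psi_j|^2=I_j$.

**Separation.** Let $h'$ correspond to $v'$, and set
$$Z=\Re\sum_{j\in\mathcal T}(h_j-h'_j)\overline{\psi_j}\,y_j,\qquad\delta^2=\sum_j|h_j-h'_j|^2I_j=\frac{4\lambda^2\rho(v,v')}n .$$
Then $\mathbb E_vZ-\mathbb E_{v'}Z=\delta^2$. Under $P_v$, the noise contributes $\delta^2/2$ to $\mathbb E Z^2$. The signal contributes at most $\|h\|^2\delta^2\le\delta^2$, by the Cauchy–Schwarz inequality. The same holds under $P_{v'}$. Since
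$$(\mathbb E_vZ-\mathbb E_{v'}Z)^2\le2\,d_H^2(P_v,P_{v'})\,(\mathbb E_vZ^2+\mathbb E_{v'}Z^2),$$
we get $d_H^2(P_v,P_{v'})\ge\delta^2/6$.

**Closeness.** By convexity, $d_{KL}(P_v,P_*)\le\|h\|^2\le\lambda^2m/(n\iota)$. This suffices if $\iota\gtrsim1$.

Otherwise, condition on $x$ and use (2.1). With $\omega=\omega(h)$, we have $2\Re\langle h\bullet t,h\bullet t'\rangle=\sum_l\omega_le_l(t-t')$. Therefore
$$\chi^2(P_v,P_*)=\sum_{r\ge1}\frac1{r!}\sum_l\omega^{*r}_lI_l\le\frac{2\lambda^2m}n+\sum_{r\ge2}\frac{\|\omega\|_\infty\|\omega\|_1^{r-1}}{r!}\sum_lI_l .$$
As $\|\omega\|_1\le2$, the last term is at most $C\lambda^4m(n\iota)^{-2}\sum_lI_l\lesssim\lambda^2m/n$. Since $d_{KL}\le\chi^2$, Lemma 4.1 applies. ∎

To bound $I_j$ from below, we use the fact that for any statistic $Z$,
$$I_j\ge\big|\mathbb E[Z\,\overline{e_j(\tau)}]\big|^2\big/\,\mathbb E|Z|^2 .\tag{4.1}$$
We also need shapes that can be aligned accurately.

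**Lemma 4.3.** *i) There is a constant $c_*\in(0,1/2]$ with the following property. For $H=\lfloor c_*N\rfloor$, there exist $\theta^\circ\in\Theta(L/4)$, supported in $[1,N]$, and a function $\hat\tau$ of the coordinates of $y=\theta^\circ\bullet\tau+\xi$ in that support, such that*
$$\mathbb E[e_l(\hat\tau)\mid\tau]=\phi_le_l(\tau),\qquad|\phi_l|\ge\tfrac12,\qquad\text{for }|l|\le H,$$
*where the $\phi_l$ are deterministic.*

*ii) Let $\theta^\dagger$ have the single nonzero coefficient $\theta^\dagger_1=L/4$. There is a constant $L_0\ge8$ such that, for $L\ge L_0$,*
$$J_l(\theta^\dagger)\ge\tfrac14e^{-8l^2/L^2}\qquad\text{for }|l|\le\tfrac14L\sqrt{\log L}.$$

Finally, if $g,g'$ are densities bounded by $2$, then (3.1) gives
$$d_H^2(p_{\theta,g},p_{\theta,g'})\ge\frac18\sum_lJ_l|\hat g_l-\hat g'_l|^2,\qquad\chi^2(p_{\theta,g},p_{\theta,U})=\sum_{l\ne0}J_l|\hat g_l|^2.\tag{4.2}$$

### 4.2. Proof of the lower bound in Theorem 2.1

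Write $\mathcal R=\mathcal R(\mathfrak M_\nu(A))$.

**Point 1: resolved frequencies.** Take $\theta^*=\theta^\circ$ and $g=U$. Let $\mathcal T=\{1-m,\dots,0\}$, with $m=\lfloor K_1\wedge n\rfloor\wedge(H+1)$. By (4.1) with $Z=e_j(\hat\tau)$, we may take $\iota=1/4$. Proposition 4.2 yields
$$n\mathcal R\gtrsim K_1\wedge N\wedge n\ge1.$$
If $K_1>n$, then $N\ge L^{1/s}>n$ and we are done. From now on we assume $B:=K_1\vee K_2\le n$.

**Point 2: the edge of the resolved band.** We show that, for $L\ge L_0$,
$$n\mathcal R\gtrsim m:=\Big\lceil\tfrac18\min\big(B,\,L\sqrt{\Lambda\wedge\log L}\big)\Big\rceil .$$
Note that $m\le B$ and $m\le\frac14L\sqrt{\Lambda\wedge\log L}$. So $J_l:=J_l(\theta^\dagger)\ge\iota:=\frac14e^{-8m^2/L^2}$ for $|l|\le m$.

If $m\le L$, then $\iota\asymp1$. If $m>L$, then $B>L$ and $e^\Lambda\le5B/L$, so that
$$\iota\ge\tfrac14e^{-\Lambda/2}\gtrsim\sqrt{L/B}\gtrsim L\sqrt\Lambda/B .$$
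In both cases $m\lesssim B\iota$. In the second case, $n\iota^2\gtrsim L\gtrsim\sum_lJ_l$, by Lemma 3.3 and Proposition 3.4 applied with $s=1$.

If $B=K_1$, then $m^{2s+1}\lesssim K_1^{2s+1}\iota=nL^2\iota$. Proposition 4.2 applies to $(\theta^\dagger,U)$ with $\mathcal T=\{-m,\dots,-1\}$.

If $B=K_2$, keep the shape $\theta^\dagger$ and take
$$g_v(t)=1+2\lambda\sum_{l=1}^mv_l(nJ_l)^{-1/2}\cos(2\pi lt).$$
Its squared Sobolev seminorm is at most $2\lambda^2m^{2\nu+1}/(n\iota)\lesssim\lambda^2$. Since $\nu>1/2$, we also have $\|g_v-1\|_\infty\lesssim\lambda$. So $g_v\in\mathfrak M_\nu(A)$ for small $\lambda$, and (4.2) verifies the hypotheses of Lemma 4.1.

**Point 3: unresolved frequencies.** Let $k=K_3\vee K_4$. We show that $n\mathcal R\gtrsim k$ if $k\ge4N$.

Let $\mathcal C$ be the set of multiples of $2H+1$ in $(k,2k]$, so that $|\mathcal C|\asymp k/N$. Take
$$\mathcal T=\{-(a+l):a\in\mathcal C,\ |l|\le H\},$$
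which has $m\asymp k$ elements. We place a comb on $\mathcal C$, either in the shape or in the shift law. Each tooth then makes $2H+1$ frequencies visible. Let $c_1$ be a small constant.

- If $k=K_4$, take $g=U$ and $\theta^*=\theta^\circ+\eta\mathbf 1_{\mathcal C}$, with $\eta^2=c_1NL^2k^{-2s-1}\le1$. Then $\theta^*\in\Theta(L/2)$. By (4.1) with $Z=y_ae_l(\hat\tau)$, we get $I_{a+l}\ge\eta^2/8$.
- If $k=K_3$, take $\theta^*=\theta^\circ$ and $g(t)=1+2\eta\sum_{a\in\mathcal C}\cos(2\pi at)$, with $\eta^2=c_1Nk^{-2\nu-1}$. The squared Sobolev seminorm of $g$ is $O(c_1)$, so $g\in\mathfrak M_\nu(A)$. By (4.1) with $Z=e_l(\hat\tau)$, we get $I_{a+l}\ge\eta^2/4$.

Since $I$ is even, in both cases we may take $\iota=\eta^2/8\asymp k^{2s+1}/(nL^2)$. This gives (a). Condition (b) follows from $L^2\le N^{2s}\le k^{2s}$. For (c), the inequality $k\ge K_4$, Lemma 3.3 and Proposition 3.4 give
$$n\iota^2\asymp\frac{k^{4s+2}}{nL^4}\ge N\gtrsim\sum_lI_l .$$
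Proposition 4.2 yields the claim.

**Point 4: conclusion.** We first check that $n\mathcal R\gtrsim B\wedge N$.

- For $L<L_0$, this follows from Point 1.
- For $L\ge L_0$ and $s\ge1$, it follows from Point 2.
- For $L\ge L_0$ and $s<1$, the identity $K_1^{2s+1}=nN^{2s}$ and $K_1\le n$ give $N\le K_1$, so Point 1 applies.

Together with Point 3, we obtain $n\mathcal R\gtrsim B\wedge(K_3\vee K_4)$ in all cases.

It remains to treat $B\wedge L\sqrt\Lambda$. Put $z=nL^2\ge1$ and $c_2=1/(2s+2\nu+2)$. Then $K_3\ge z^{c_2}$ and $e^\Lambda\le5z\max(1,L^{-3})$.

- If $L<L_0$, then $L\sqrt\Lambda\lesssim\sqrt{\log(5z)}\lesssim K_3$.
- If $L\ge L_0$ and $\Lambda>(2/c_2)\log L$, then $L\sqrt\Lambda\lesssim e^{c_2\Lambda}\lesssim K_3$.
- Otherwise, Point 2 gives $n\mathcal R\gtrsim B\wedge L\sqrt\Lambda$.

Hence $n\mathcal R\gtrsim D_{1/2}$. ∎

### 4.3. Proof of the lower bound in Theorem 2.3

Proposition 4.2, with $\theta^*=0$, $g=\delta_0$ and $\iota=1$, gives $n\mathcal R(\mathfrak M)\gtrsim K_1\wedge n$. If $s\le1$ or $L<L_0$, then $N\wedge n\lesssim K_1$ and the proof is complete.

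Otherwise $N=L\ge L_0$. Let $m=\lfloor n\wedge(L/8)\rfloor$, and take the shape $\theta^\dagger$ with
$$g_v(t)=1+\lambda\sqrt{m/n}\;v_i\sin(2\pi mt)\qquad\text{for }t\in\Big[\frac{i-1}m,\frac im\Big).$$
The function $\Delta=g_v-g_{v'}$ is continuous and satisfies $\|\Delta'\|=2\pi m\|\Delta\|$. So at least three quarters of $\|\Delta\|^2=2\lambda^2\rho(v,v')/n$ is carried by the frequencies $|l|\le2m$, where $J_l(\theta^\dagger)\gtrsim1$. Also $\|g_v-1\|^2\le\lambda^2m/n$. By (4.2) and Lemma 4.1, $n\mathcal R(\mathfrak M)\gtrsim m\asymp N\wedge n$. ∎

## 5. Concluding remarks

The minimax exponent for the law of a shifted curve is identified at every noise level, for smooth and for arbitrary shift laws, and one prior attains it.

Two logarithmic gaps remain: the factor $\Lambda$ on the term $L$ in Theorem 2.1, and the factor on $N$ in Theorem 2.3. Our upper bounds rest on global coding, whereas for Gaussian mixtures the exact risk is typically governed by local entropy [JPW23]. Closing the gaps will probably require local estimates.

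Our prior is discrete and was designed for the analysis. We do not know whether the Dirichlet and Gaussian process priors of [BoG12] can reach the same rates, nor whether these rates can be attained in polynomial time.

## Appendix A. Tools for the upper bounds

We use Nelson's hypercontractive inequality [N73]: the Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$ has norm one from $L^2(\gamma)$ to $L^4(\gamma)$. This operator maps $F(\mu):=p_{\sqrt3\mu}$ to $p_\mu$.

Let $w$ be a mixture of densities $p_\mu$ with $\|\mu\|\le\delta$. By Jensen's inequality, $\int w^{-2}d\gamma\le e^{6\delta^2}$. The Cauchy–Schwarz inequality and hypercontractivity then give, for any complex measure $\Delta$ with bounded support,
$$\int\frac{\big|\int p_\mu\,d\Delta(\mu)\big|^2}{w}\,d\gamma\le e^{3\delta^2}\Big\|\int F\,d\Delta\Big\|^2_{L^2(\gamma)}.\tag{A.1}$$

*Proof of Lemma 3.3.* For $\alpha=(j,+)$, put $h_\alpha=h_j$ and $\langle\alpha\rangle=j$. For $\alpha=(j,-)$, put $h_\alpha=\overline{h_j}$ and $\langle\alpha\rangle=-j$. By (2.1),
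$$\int F(h\bullet t)F(h'\bullet t')\,d\gamma=\exp\Big(3\sum_\alpha h_\alpha\overline{h'_\alpha}\,e_{\langle\alpha\rangle}(t-t')\Big).$$
Expanding the exponential gives, for any complex measure $\varphi$ on $\mathbb T$,
$$\Big\|\int\big(F(h\bullet t)-F(h'\bullet t)\big)d\varphi\Big\|^2=\sum_{r}\frac{3^r}{r!}\sum_{\alpha_1,\dots,\alpha_r}\Big|\prod_ih_{\alpha_i}-\prod_ih'_{\alpha_i}\Big|^2\big|\hat\varphi_{\langle\alpha_1\rangle+\dots+\langle\alpha_r\rangle}\big|^2.$$
By telescoping and $|h'_\alpha|\le|h_\alpha|$, the squared difference of the products is at most
$$r\sum_i|h_{\alpha_i}-h'_{\alpha_i}|^2\prod_{i'\ne i}|h_{\alpha_{i'}}|^2 .$$
Since $3^rr^2/r!\le3\cdot6^{r-1}/(r-1)!$, we obtain
$$\Big\|\int\big(F(h\bullet t)-F(h'\bullet t)\big)d\varphi\Big\|^2\le3\sum_l\big(\omega(h-h')*\kappa\big)_l\,|\hat\varphi_l|^2.\tag{A.2}$$
The same expansion without the term in $h'$ gives
$$\Big\|\int F(h\bullet t)\,d\varphi\Big\|^2\le\sum_l\kappa_l|\hat\varphi_l|^2.\tag{A.3}$$

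Let $x$ denote the coordinates $y_j$ with $|j|\le L^{1/s}$, and let $g^x$ be the law of $\tau$ given $x$. The law of $(\tau,x)$ does not depend on $h$, and $\mathbb E|\hat g^x_l|^2=I_l(\vartheta,g)$. Given $x$, the remaining coordinates have density $p_{h,g^x}$. Hence
$$\chi^2(p_{\vartheta+h,g},p_{\vartheta+h',g})=\mathbb E\,\chi^2(p_{h,g^x},p_{h',g^x}),\qquad I_j(\theta,g)=\mathbb E\int\frac{|p_{h,e_jg^x}|^2}{p_{h,g^x}}\,d\gamma .$$
Apply (A.1) with $\delta=1$. Then use (A.2) with $\varphi=g^x$ for the first quantity, and (A.3) with $\varphi=e_jg^x$ for the second. Both claims follow, because $\kappa$ and $I$ are even. ∎

*Proof of Proposition 3.4.* By (3.2),
$$\mathcal I(\theta,g)\le A\,\kappa*J(\vartheta)*|\hat g|^2 .$$
The tail of this convolution beyond $k$ is at most the sum of the tails of the three factors beyond $k/3$, each multiplied by the masses of the other two. We estimate the factors in turn.

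The sequence $|\hat g|^2$ has mass at most $1+A^2$ and tails at most $A^2k^{-2\nu}$. Its tails vanish if $g=U$.

The sequence $\kappa$ has mass at most $e^{12}$. Since $|j_1+\dots+j_r|^{2s}\le r^{2s}\sum_i|j_i|^{2s}$,
$$\sum_l|l|^{2s}\kappa_l\le\sum_{r\ge1}\frac{12^r\,r^{2s+1}}{r!}L^2\lesssim L^2 .$$
So its tails are $O(L^2k^{-2s})$.

It remains to prove that
$$\sum_lJ_l(\vartheta)\lesssim N,\qquad\sum_{|l|\ge k}J_l(\vartheta)\lesssim Le^{-ck^2/L^2}+NL^2k^{-2s}.\tag{A.4}$$
If $L<1$, then $\vartheta$ is supported at $0$ and $J_l(\vartheta)=\mathbf 1_{l=0}$. Assume now $L\ge1$, and note that $\sum_jj^2|\vartheta_j|^2\le N^2$.

The function $t\mapsto p_{\vartheta\bullet t}(y)$ is the exponential of a trigonometric polynomial. It extends to an entire function $G_y$, whose Fourier coefficients are the $p_{\vartheta,e_l}(y)$. Parseval's identity on the line $\Im t=-u$, together with invariance under $y\mapsto y\bullet t$, gives
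$$\sum_lJ_l(\vartheta)e^{4\pi lu}=\int\frac{|G_y(-\mathrm iu)|^2}{p_{\vartheta,U}(y)}\,d\gamma(y).$$
A direct computation shows that $|G_y(-\mathrm iu)|=e^{Q}\,p_{\vartheta+v}(y)$, where
$$v_j=(\cosh(2\pi ju)-1)\vartheta_j,\qquad Q=\sum_j\sinh^2(2\pi ju)|\vartheta_j|^2 .$$
For $0\le u\le L^{-1/s}$, we have $\|v\|^2\le Q\le CN^2u^2$.

By Jensen's inequality, $1/p_{\vartheta,U}\le N^2\int_0^{1/N}p_{\vartheta\bullet t}^{-1}\,dt$, and $\|\vartheta\bullet t-\vartheta\|\le2\pi$ on this interval. Using (2.1), we get
$$\sum_lJ_l(\vartheta)e^{4\pi lu}\le N\exp\big(2Q+2(\|v\|+2\pi)^2\big)\lesssim Ne^{C_1N^2u^2}.$$
The choice $u=0$ bounds the mass. The choice $u=\min\big(k/(C_1N^2),\,L^{-1/s}\big)$ gives
$$\sum_{|l|\ge k}J_l(\vartheta)\lesssim Ne^{-ku}\le Ne^{-ck^2/N^2}+Ne^{-k/L^{1/s}}.$$
The second term is $O(NL^2k^{-2s})$. So is the first when $s\le1$, since then $N=L^{1/s}$. When $s>1$ we have $N=L$. This proves (A.4). ∎

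*Proof of Lemma 3.5.* Fix $i$, and put $k=2^i$ and $\varrho_i=k^{-2\alpha-2}\sum_{j\in\Gamma_i}W_j$. We have $\varrho_0=W_0$ and $\varrho_i\le\Phi(2^{i-1})$ for $i\ge1$. Hence
$$\sum_i2^i\log(1+\varrho_i^b)\le\log(2+W_0)+4[\Phi].$$
It therefore suffices to code $\Gamma_i$ with length and error $O(k\log(1+\varrho^b))$, where $\varrho=\varrho_i$.

Take $u_i=\lceil i(\alpha+1/2)\rceil$, $\delta=2^{-u_i}$ and $x_j=W_j\delta^2$. Then
$$\sum_{\Gamma_i}|a_j|^2/\delta^2\le Ck,\qquad\sum_{\Gamma_i}x_j\le k\varrho .$$
Let $S_i=\{j\in\Gamma_i:x_j>1\wedge\sqrt\varrho\}$. Its cardinality $m$ is at most $\bar m:=k(1\wedge\sqrt\varrho)$. For $j\in S_i$, let $d_j=\lceil\sqrt{x_j}\rceil$, and obtain $z_j$ by rounding the real and imaginary parts of $d_ja_j/\delta$ towards zero. Then $|a'_j|\le|a_j|$ and $|a_j-a'_j|\le|a_j|$.

**Error.** Each $j\in S_i$ contributes at most $2x_j/d_j^2\le2$. The other frequencies contribute at most $(1\wedge\sqrt\varrho)\sum_{\Gamma_i}|a_j|^2/\delta^2$. The total is $O(\bar m)$, which is of the required order. Since $\bar m\le k$, the pointwise bound follows as well.

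**Length.** If $m=0$ there is no cost. Otherwise $\bar m\ge1$, so $\varrho\ge k^{-2}$ and
$$i+u_i\le Ck^{1-2b}\le Ck\log(1+\varrho^b).$$
By concavity of the logarithm, the rest of the length is at most
$$m\log\frac{ek}m+C\sum_{j\in S_i}\log\Big(e+x_j+\frac{|a_j|^2}{\delta^2}\Big)\le Cm\log\frac{Ck(1+\varrho)}m .$$
For $C\ge e$, this bound increases with $m\le k$, so we may replace $m$ by $\bar m$. The result is $O(k\log(1+\varrho))$ if $\varrho\ge1$, and $O(k\sqrt\varrho\log(e/\varrho))$ if $\varrho<1$. Both are $O(k\log(1+\varrho^b))$, because $0<b<1/2$. ∎

*Proof of Lemma 3.6.* Cut $\mathbb T$ into $\lceil N\rceil$ equal cells. We preserve the mass of each cell, so by joint convexity of $\chi^2$ we may assume that $g$ is carried by one cell. Let $t_0$ be a point of it, and translate the observation by $\theta\bullet t_0$. The means become $\mu(t)=\theta\bullet t-\theta\bullet t_0$, of norm at most $2\pi$ by (2.3). By (A.1), it suffices to bound $\|\int F(\mu(t))\,d(g-g')(t)\|^2$.

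**Polynomial approximation.** Let $\tilde\mu$ be the truncation of $\mu$ to $|j|\le k$, viewed as a curve in $\mathbb R^{4k+2}$. By (2.1), $F$ is Lipschitz on bounded sets, so $\|F(\mu)-F(\tilde\mu)\|\lesssim Lk^{-s}$.

Since $k\ge N$, we have $\|\tilde\mu^{(r)}\|\le(2\pi)^rk^{r-s\wedge1}L\le(2\pi k)^r$ for $r\ge1$. So $\tilde\mu$ extends holomorphically, with bounded norm, to the disc of radius $2/k$ around any point of the cell. The formula $F(\mu)(y)=\exp(2\sqrt3\,y\cdot\mu-3\,\mu\cdot\mu)$ extends $F$ holomorphically to $\mathbb C^{4k+2}$, with $\|F(\mu)\|=e^{3\|\mu\|^2}$.

Let $p=\lceil\log_2n\rceil$. By Cauchy's estimates, on any arc of length $1/k$ in the cell, $F(\mu(t))$ is within
$$\eta=C(Lk^{-s}+1/n)$$
of a polynomial in $t$ of degree $p$ with coefficients in $L^2(\gamma)$.

**Random quadrature.** Cut the cell into $T=k/\lceil N\rceil$ arcs of length $1/k$. If an arc has mass $w$, split the restriction of $g$ to it into $\lceil Tw\rceil$ equal measures. This writes $g$ as a sum of at most $2T$ measures $\zeta_i$, each of mass at most $1/T$ and carried by one arc.

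The nonnegative measures on the support of $\zeta_i$ that share its moments of orders $0,\dots,p$ form a polytope. Its vertices have at most $p+1$ atoms. Choose independent random vertices $\zeta'_i$ with $\mathbb E\zeta'_i=\zeta_i$, and set $g'=\sum_i\zeta'_i$.

The vectors $\int F(\mu(t))\,d(\zeta_i-\zeta'_i)$ are independent and centred, and have norm at most $2\eta/T$. Hence
$$\mathbb E\Big\|\int F(\mu(t))\,d(g-g')\Big\|^2\le\frac{8\eta^2}T\lesssim NL^2k^{-2s-1}+n^{-2}.$$
Some realisation satisfies this bound. Over all cells, it uses at most $2k(p+1)$ atoms. ∎

## Appendix B. Shapes that can be aligned

*Proof of Lemma 4.3.* For any shape $\theta$, we can write $y_j=e_j(\tau)(\theta_j+\xi'_j)$, where $\xi'$ has law $\gamma$ and is independent of $\tau$. For each estimator below, $\hat\tau-\tau$ is a function of $\xi'$ alone, so that $\phi_l=\mathbb E\,e_l(\hat\tau-\tau)$.

i) If $H=0$, take $\theta^\circ=0$ and $\hat\tau=0$. Assume now $H\ge1$.

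For $s\ge1$, we have $N=L$. Take the single coefficient $\theta^\circ_1=L/8$, and define $\hat\tau$ by $e_1(\hat\tau)=y_1/|y_1|$. Since $|\arg(1+z)|\le\pi|z|$, we get $|1-\phi_l|\le8\pi|l|/L\le1/2$ for $|l|\le H$ and small $c_*$.

For $s<1$, we refine the phase along doubling frequencies, as in Kitaev's phase estimation [K95]. Let $H\le2^p<2H$, and put $\theta^\circ_{2^i}=C_2\,2^{(p-i)s/2}$ for $0\le i\le p$. Fix $C_2$ so large that the event
$$\Omega=\big\{|\xi'_{2^i}|\le\theta^\circ_{2^i}/2\ \text{ for all }i\le p\big\}$$
has probability at least $0.9$, whatever $p$. The squared Sobolev norm of $\theta^\circ$ is $O(2^{2ps})$, so $\theta^\circ\in\Theta(L/4)$ for small $c_*$.

Define $\hat\tau_0$ by $e_1(\hat\tau_0)=y_1/|y_1|$. Let $\hat\tau_i$ be the solution of $e_{2^i}(t)=y_{2^i}/|y_{2^i}|$ nearest to $\hat\tau_{i-1}$. These solutions are $2^{-i}$ apart, and on $\Omega$ one of them lies within $2^{-i}/12$ of $\tau$. By induction, that solution is within $2^{-i}/4$ of $\hat\tau_{i-1}$, so it is the one selected. With $\hat\tau=\hat\tau_p$ and $|l|\le H$, we obtain
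$$\Re\phi_l\ge0.9\cos(\pi/6)-0.1\ge1/2 .$$

ii) Define $\hat\tau$ by $e_1(\hat\tau)=y_1/|y_1|$. For all $z\in\mathbb C$, $|\arg(1+z)-\Im z|\le C|z|^2$. Applying this with $z=4\xi'_1/L$ gives
$$\big|\phi_l-e^{-4l^2/L^2}\big|\le C|l|/L^2 .$$
For $|l|\le\frac14L\sqrt{\log L}$, the exponential is at least $L^{-1/4}$, while the error is $O(\sqrt{\log L}/L)$. So $|\phi_l|\ge\frac12e^{-4l^2/L^2}$ for large $L$, and (4.1) with $Z=e_l(\hat\tau)$ concludes. ∎
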